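\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Imag}{Im}

\begin{document}
\title{Sharp error bounds for lazy stochastic principal component analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lazy SPCA omits the orthonormalization step of stochastic principal component analysis (SPCA). Wojnowicz, Nguyen, Li and Zhao proved that the two methods return the same subspace when all $l$ sketched directions are kept. Their theorem does not cover truncation to $k<l$ directions, and their error bound is void when $l=k$. We determine the worst-case expected reconstruction error of Gaussian Lazy SPCA, relative to exact PCA, in both cases. For $l=k$ the ratio is exactly $b_k=1+\sqrt{\pi}\,\Gamma(\frac{k+1}{2})/\Gamma(\frac k2)$. No method that uses $k$ non-adaptive products with the Gram matrix does better, and $d$ passes reduce the ratio to at most $b_k^{1/d}$. For every $l>k$ the one-pass ratio is $1+\Theta(\sqrt{k/(l-k)})$, whether it is measured against PCA or against SPCA. When $k\to\infty$ and $k/l\to c\in(0,1)$, the ratio after $d$ passes converges to $(1-\sqrt c)^{-1/(2d)}$. The results assume nothing about the size or the spectrum of the dataset.
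\end{abstract}

\section{Stochastic Dimensionality Reduction}

Randomized methods for dimensionality reduction replace the principal subspace of a dataset by a subspace computed from a small sketch. We ask how much accuracy is lost by one of the simplest such methods.

\subsection{Reconstruction error}

Let the rows $x_1,\dots,x_m$ of $X\in\R^{m\times n}$ be the samples. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $X$, and assume $\operatorname{rank}X>k$. A matrix $V\in\R^{n\times k}$ with orthonormal columns defines the reduction $x\mapsto V^Tx$. Its \emph{reconstruction error} is
\[
L(V)=\|X-XVV^T\|_F^2\ \ge\ \tau:=\sum_{j>k}\sigma_j^2 ,
\]
with equality for exact PCA. For centered data, $L$ also measures the total shrinkage of pairwise distances:
\[
\sum_{i<j}\big(\|x_i-x_j\|^2-\|V^Tx_i-V^Tx_j\|^2\big)=m\,L(V).
\]

\subsection{Stochastic principal component analysis (SPCA)}

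Let $\Omega\in\R^{n\times l}$ be standard Gaussian, with oversampling $p=l-k\ge0$. SPCA \cite{hmt} forms $U=X\Omega$ and an orthonormal basis $Q$ of $\im(U)$. It returns the matrix $V^s$ of the $k$ dominant right singular vectors of $Q^TX$. For $p\ge2$, it follows from \cite[Thm.~4.1]{tyuc} that
\begin{equation}\label{spca}
\E L(V^s)\le\Big(1+\frac{k}{p-1}\Big)\tau .
\end{equation}
The same factor bounds $\E\|X-QQ^TX\|_F^2$ \cite{hmt}. Epperly and Webber \cite{ew} proved that it is sharp and minimax for that quantity, again for $p\ge2$.

Less is known without oversampling. The bounds of Gu \cite{gu} allow $p=0$, but they involve the dimension and ratios of singular values. Musco and Musco \cite{mm} show that $O(\varepsilon^{-1}\log n)$ steps of subspace iteration with $p=0$ give error $(1+\varepsilon)\tau$ with constant probability. They also obtain per-vector guarantees, which we do not consider.

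\subsection{Lazy stochastic principal component analysis (Lazy SPCA)}

Wojnowicz, Nguyen, Li and Zhao \cite{lazy} skip the computation of $Q$. Their method returns the matrix $V^\ell$ of the $k$ dominant right singular vectors of $F=U^TX$. Their main result \cite[Props.~2 and 3]{lazy} says that both methods give the same subspace, and hence the same distances, if all $l$ singular vectors are kept.

This gives no error guarantee for a reduction to $k$ dimensions. If $l=k$, the methods agree, but the error bound \cite[Cor.~1]{lazy} needs $p\ge2$. If $l>k$, the algorithms truncate and the theorem no longer applies.

We treat both cases, and we also allow $d\ge1$ passes over the data. Thus $V^\ell$ consists of the $k$ dominant left singular vectors of $Y=(X^TX)^d\Omega$, and $d=1$ is the method of \cite{lazy}. Define
\[
\rho_d(k,l)=\sup_X\frac{\E L(V^\ell)}{\tau},\qquad
\rho^s(k,l)=\sup_X\frac{\E L(V^\ell)}{\E L(V^s)}\quad(\text{with }d=1),
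\]
where $X$ ranges over datasets of all sizes. Clearly $\rho^s\le\rho_1$, and the theorem of \cite{lazy} gives $\rho^s(k,k)=1$. We prove the following.
\begin{itemize}
\item Without oversampling (Proposition~\ref{exact}),
\[
\rho_1(k,k)=b_k:=1+\sqrt\pi\,\frac{\Gamma(\frac{k+1}2)}{\Gamma(\frac k2)}\le1+\sqrt{\pi k/2}.
\]
No other sketch distribution or post-processing improves on this constant (Proposition~\ref{minimax}). Moreover $\rho_d(k,k)\le b_k^{1/d}$, and $\Theta(\varepsilon^{-1}\log 2k)$ passes are necessary and sufficient for ratio $1+\varepsilon$, regardless of $n$ (Corollary~\ref{passes}).
\item For all $l>k$, both $\rho_1(k,l)$ and $\rho^s(k,l)$ are $1+\Theta(\sqrt{k/p})$ (Proposition~\ref{order}).
\item If $k\to\infty$ and $k/l\to c\in(0,1)$, then $\rho_d\to(1-\sqrt c)^{-1/(2d)}$ and $\rho^s\to(1-\sqrt c)^{-1/2}$ (Proposition~\ref{limit}).
\end{itemize}

The closest earlier results on truncated sketches are the projection-cost bounds of Cohen et al.\ \cite{cohen} and the oracle inequalities for sample PCA of Rei\ss\ and Wahl \cite{rw}. Applied to $Y=X^TX\Omega$, they control the reconstruction of $X^TX$ rather than of $X$, and they need $l$ to be a large multiple of $k$. In that range, \cite{cohen} and an elementary comparison already give the order of the upper bound in Proposition~\ref{order}, with constant probability. They do not give the bounds for small oversampling or the exact constants.

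\begin{table}[h]
\centering
\caption{Notation}
\begin{tabular}{ll}
\toprule
$k,\ l,\ p,\ d$ & Target dimension, sketch size, oversampling, number of passes\\
$a_i,\ \lambda_i,\ \theta$ & $a_i=\sigma_i^2$, $\lambda_i=a_i^{2d}$ and $\theta=1/(2d)$, so that $a_i=\lambda_i^\theta$\\
head, tail & The indices $i\le k$ and the indices $i>k$\\
$s_1\ge s_2\ge\cdots$ & Eigenvalues of $YY^T/l$\\
$P,\ P^\perp,\ q_i$ & $P=V^\ell V^{\ell T}$, $P^\perp=I-P$, $q_i=\E P^\perp_{ii}$\\
$\|\cdot\|,\ \|\cdot\|_*,\ |\mu|$ & Spectral norm, nuclear norm, total mass of a measure\\
\bottomrule
\end{tabular}
\end{table}

\section{THEORY}

\subsection{Overview}

The law of $\Omega$ is rotation invariant, and the kernel of $X$ plays no role. We may therefore assume that $X^TX=A=\diag(a_1,\dots,a_n)$, with $a_1\ge\dots\ge a_n>0$ and $n>k$. Then $Y=\Lambda^{1/2}\Omega$ with $\Lambda=\diag(\lambda_i)$. Almost surely $s_k>s_{k+1}$, so $P$ is well defined. Writing $L=L(V^\ell)$, we have
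\begin{equation}\label{loss}
\E L=\sum_iq_ia_i,\qquad 0\le q_i\le1,\qquad\sum_iq_i=n-k .
\end{equation}
The argument has three parts.
\begin{enumerate}
\item For $l=k$, the head block of $P^\perp$ is an explicit inverse. We switch on the tail by rank-one updates and bound each update by a Cauchy integral.
\item For $l>k$, we compare the truncated SVD of $Y$ with one explicit matrix of rank $k$. The nuclear norm handles small $p$, and the Frobenius norm handles large $p$.
\item For the limiting constant, we write $(q_i)$ as the gradient of a concave function that depends on $Y$ only through its singular values. In the limit, tail mass inserted at a point $\lambda$ changes the measure $\sum_iq_i\delta_{\lambda_i}$ at a rate given by a \emph{probability} measure, whose mean is at most $\lambda/(1-\sqrt c)$. Jensen's inequality then handles every $d$.
\end{enumerate}
Throughout, $\Omega_1,Y_1$ and $\Omega_2,Y_2$ denote the head rows and the tail rows of $\Omega,Y$.

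\subsection{Lazy SPCA without oversampling}

\subsubsection{A rank-one estimate}

\begin{Lemma}\label{cauchy}
Let $B,K$ be positive definite $k\times k$ matrices and let $G$ be a $k\times k$ standard Gaussian matrix. Then
\[
\E\tr\big[B^{-1}(B^{-2}+GK^{-1}G^T)^{-1}\big]\le\sqrt{\pi/2}\;\tr K^{1/2}.
\]
\end{Lemma}

\begin{proof}
By rotation invariance, take $K=\diag(t_1^2,\dots,t_k^2)$ with $t_i>0$. Start instead from $K=\delta^2I$, where $\delta<\min t_i$. The trace is then at most $\tr B$ and tends to zero almost surely as $\delta\to0$, so its expectation tends to zero.

Now raise the diagonal entries one at a time. Consider the step from $\delta^2$ to $t^2$, and let $g$ be the corresponding column of $G$. Let $N$ be the inverse of $B^{-2}+GK^{-1}G^T$ with the term of this column omitted. Then $N$ is independent of $g$, and $B^{-2}\preceq N^{-1}$. By the Sherman--Morrison formula, the trace increases by
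\[
g^TNB^{-1}Ng\,\Big(\frac1{\delta^2+g^TNg}-\frac1{t^2+g^TNg}\Big)
\le\frac{g^TNB^{-1}Ng}{g^TNg}\cdot\frac{t^2}{t^2+g^TNg}.
\]
Put $\nu=\|N\|$. Since $N^2\preceq\nu N$ and $NB^{-2}N\preceq N$,
\[
g^TNB^{-1}Ng\le\|Ng\|\,\|B^{-1}Ng\|\le\sqrt\nu\;g^TNg .
\]
Also $g^TNg\ge\nu h^2$, where $h$ is the coordinate of $g$ along a top eigenvector of $N$. Given $N$, this coordinate is standard normal. Hence the expected increase is at most
\[
\frac1{\sqrt{2\pi}}\int_\R\frac{t^2\sqrt\nu}{t^2+\nu h^2}\dd h=\sqrt{\pi/2}\;t .
\]
Sum over the $k$ steps and let $\delta\to0$.
\end{proof}

\subsubsection{Theoretical results}

The extremal datasets below have two distinct singular values, as in \cite{wc,ew}.

\begin{Proposition}\label{exact}
\emph{(Exact constant)} For every $k\ge1$, $\rho_1(k,k)=b_k$.
\end{Proposition}

\begin{proof}
Here $P$ projects onto $\im(Y)$. Put $B=\diag(a_1,\dots,a_k)$ and $K=Y_2^TY_2$. If $K$ is invertible, the head block of $P^\perp$ is
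\[
I-Y_1(Y_1^TY_1+K)^{-1}Y_1^T=B^{-1}(B^{-2}+\Omega_1K^{-1}\Omega_1^T)^{-1}B^{-1}.
\]
Condition on $Y_2$ and apply Lemma~\ref{cauchy}. If $K$ is singular, apply it to $K+\delta I$ and let $\delta\to0$. With $g\sim N(0,I_k)$ we get
\[
\sum_{i\le k}q_ia_i\le\sqrt{\pi/2}\;\E\|Y_2\|_*\le\sqrt{\pi/2}\;\E\|g\|\;\tau=(b_k-1)\tau ,
\]
because the nuclear norm is at most the sum of the row norms. The tail contributes at most $\tau$ to (\ref{loss}). So $\E L\le b_k\tau$.

For the lower bound take $A=\diag(aI_k,1)$ with $a>1$, so that $\tau=1$. The normal to $\im(\Omega)$ has the direction of a standard Gaussian vector $(g,h)\in\R^k\times\R$. The normal to $\im(A^d\Omega)$ is then $A^{-d}(g,h)$, and
\begin{equation}\label{twolevel}
\E L=1+(a-1)\,\E\frac{\|g\|^2}{\|g\|^2+a^{2d}h^2}.
\end{equation}
For $d=1$, substitute $h=\|g\|u/a$. As $a\to\infty$, monotone convergence gives
\[
\E L=1+\Big(1-\frac1a\Big)\E\bigg[\frac{\|g\|}{\sqrt{2\pi}}\int_\R\frac{\exp(-\|g\|^2u^2/2a^2)}{1+u^2}\dd u\bigg]\longrightarrow b_k .\qedhere
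\]
\end{proof}

By the theorem of \cite{lazy}, $b_k$ is also the exact constant for SPCA with $l=k$. For example, $b_1=2$ and $b_2=1+\pi/2$.

\begin{Proposition}\label{minimax}
\emph{(Minimax optimality)} Consider any procedure that draws $\Omega\in\R^{n\times k}$ from a distribution depending only on $n$ and $k$, observes only $\Omega$ and $X^TX\Omega$, and returns $V\in\R^{n\times k}$ with orthonormal columns. Then $\sup_X\E L(V)/\tau\ge b_k$.
\end{Proposition}

\begin{proof}
We may assume that $\Omega$ has orthonormal columns, since this can only add information. Fix $a>1$. Let $X^TX=A=W\diag(aI_k,1)W^T$, where $W$ is a uniformly random $n\times(k+1)$ matrix with orthonormal columns. Let $w\in\im(W)$ be a unit vector orthogonal to $Y=A\Omega$, with a random sign. The image of $W^T\Omega$ is a uniformly random hyperplane, so $\E\,w^TAw$ equals (\ref{twolevel}) with $d=1$.

Let $n\to\infty$, and let $\Pi$ project onto $\im(\Omega)+\im(Y)$. We have $\E\|W^T\Omega\|_F^2=k(k+1)/n\to0$. So $\im(\Omega)$ becomes orthogonal to both $w$ and $\im(Y)$, and $\Pi w\to0$ in probability.

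Given $\Omega$ and $Y$, the law of $w$ is invariant under the orthogonal maps that fix $\im(\Pi)$ pointwise. Hence $\E\|V^T(I-\Pi)w\|^2\le k/(n-2k)$, and $V^Tw\to0$ in probability. Since $L(V)\ge\|A^{1/2}(I-VV^T)w\|^2$, the lower limit of $\E L(V)$ is at least (\ref{twolevel}). Every dataset used here has $\tau=1$. Now let $a\to\infty$.
\end{proof}

\begin{Corollary}\label{passes}
\emph{(Repeated passes)} For all $k,d\ge1$,
\[
1+\tfrac13\big((2k)^{1/(2d)}-1\big)\le\rho_d(k,k)\le b_k^{1/d}.
\]
\end{Corollary}

\begin{proof}
For the upper bound let $d\ge2$, put $y_i=a_i^d$, and fix $t>0$. Delete from $Y$ the tail rows with $b_ky_j\ge t$, and let $r$ be their number. Define $q_i'$ for the remaining matrix, with $q_i'=0$ on the deleted rows.

Deleting rows decreases $Y^TY$, so it increases the remaining diagonal entries of $Y(Y^TY)^{-1}Y^T$. Thus $q_i'\le q_i$, and $\sum_i(q_i-q_i')=r$. Proposition~\ref{exact}, applied to the remaining $y_i$, gives
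\[
\sum_iq_i\min(y_i,t)\le rt+\sum_iq_i'y_i\le\sum_{j>k}\min(b_ky_j,t).
\]
Integrate against $t^{1/d-2}\dd t$. Since $\int_0^\infty\min(y,t)\,t^{1/d-2}\dd t$ is a constant multiple of $y^{1/d}$, we obtain $\E L\le b_k^{1/d}\tau$.

For the lower bound, write the fraction in (\ref{twolevel}) as $(1-u)/(1-u+a^{2d}u)$, where $u=h^2/(\|g\|^2+h^2)$. This is convex in $u$, and $\E u=1/(k+1)$. Its expectation is therefore at least $k/(k+a^{2d})$. Take $a^{2d}=2k$.
\end{proof}

\subsection{Lazy SPCA with oversampling and truncation}

\subsubsection{A comparison matrix of rank $k$}

Let $p\ge1$. In this subsection $C,C_0,C_1$ are absolute constants. Put $T=(\Omega_1\Omega_1^T)^{1/2}$ and $\zeta=\|T^{-1}\|$. We use three standard facts.
\begin{enumerate}
\item[(G1)] $\Pr\{\zeta>3t\sqrt l/(p+1)\}\le t^{-(p+1)}$ \cite[Prop.~A.3]{hmt}; for $k=1$ this is a direct bound on the $\chi$ distribution. Hence $\E\zeta\le C\sqrt l/p$, and $(\E\zeta^4)^{1/2}\le Cl/p^2$ if $p\ge4$.
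\item[(G2)] A standard Gaussian $j\times l$ matrix $G$ with $j\le l$ satisfies $\E\|GG^T-lI\|^2\le Cjl$ \cite{ds}.
\item[(G3)] If $g\sim N(0,I_k)$ is independent of $T$, then $\|T^{-1}g\|^2$ is distributed as a ratio $\chi^2_k/\chi^2_{p+1}$ of independent variables \cite{muirhead}.
\end{enumerate}

Multiplying $\Omega$ on the right by an orthogonal matrix does not change $P$. Choosing this matrix as a function of $\Omega_1$, we may assume that
\[
\Omega=\begin{pmatrix}T&0\\G&H\end{pmatrix},
\]
where $G,H$ are standard Gaussian and $T,G,H$ are independent. Split $\Lambda^{1/2}=[B_1,B_2]$ into head and tail columns. Then $Y=[Y',Y'']$ with $Y'=B_1T+B_2G$ and $Y''=B_2H$, so
\begin{equation}\label{head}
P^\perp B_1=P^\perp Y'T^{-1}-P^\perp B_2GT^{-1}.
\end{equation}
The matrix $[Y',0]$ has rank $k$. By the Eckart--Young--Mirsky theorem, $P^\perp Y$ is no larger than $Y''$ in the nuclear and Frobenius norms. Therefore
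\begin{equation}\label{eym}
\|P^\perp Y'\|_*\le\|Y''\|_*,\qquad\|P^\perp Y'\|_F\le\|PY''\|_F .
\end{equation}

The next lemma is an oracle inequality of the kind studied in \cite{cohen,rw}. We prove the form that we need.

\begin{Lemma}\label{oracle}
Let $p\ge4$ and $\tau_\lambda=\sum_{j>k}\lambda_j$. Then $\sum_iq_i\lambda_i\le\big(1+C(l/p)^2\sqrt{k/l}\,\big)\tau_\lambda$.
\end{Lemma}

\begin{proof}
Put
\[
x=\|PB_2\|_F^2\le\tau_\lambda,\qquad E_1=\sqrt k\,\|B_2(HH^T-pI)B_2^T\|_F,\qquad E_2=\|B_2G\|_F .
\]
Since $\|P\|_F=\sqrt k$, we have $\|PY''\|_F^2\le px+E_1$. Computing second moments gives $\E E_1\le\sqrt{2kp}\,\tau_\lambda$ and $\E E_2^2=k\tau_\lambda$. By (\ref{head}) and (\ref{eym}),
\begin{align*}
\tr(\Lambda P^\perp)-\tau_\lambda=\|P^\perp B_1\|_F^2-x
&\le\zeta^2\big(\sqrt{px+E_1}+E_2\big)^2-x\\
&\le\zeta^2\Big(\|T^2-lI\|\,\tau_\lambda+E_1+2E_2\sqrt{l\tau_\lambda+E_1}+E_2^2\Big),
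\end{align*}
where we used $p\zeta^2-1\le\zeta^2(l-\zeta^{-2})$. By independence, Cauchy--Schwarz, (G1) and (G2), the expectation is at most $C(l/p^2)\sqrt{kl}\,\tau_\lambda$.
\end{proof}

\subsubsection{Theoretical results}

\begin{Proposition}\label{order}
\emph{(The cost of truncating lazily)} For all $l>k\ge1$,
\[
1+C^{-1}\sqrt{k/p}\ \le\ \rho^s(k,l)\ \le\ \rho_1(k,l)\ \le\ 1+C\sqrt{k/p}.
\]
\end{Proposition}

\begin{proof}
\emph{Upper bound for $l\le5k$.} Since $d=1$, we have $L\le\tau+\|P^\perp B_1\|_*$. Apply (\ref{head}) and (\ref{eym}), and bound nuclear norms by sums of row norms. With (G1) and (G3) this gives
\[
\E L-\tau\le\big(\sqrt p\;\E\zeta+\E\|T^{-1}g\|\big)\tau\le C\sqrt{l/p}\;\tau .
\]

\emph{Upper bound for $l>5k$.} We transfer the error from $\lambda$ to $\sqrt\lambda$, in the spirit of \cite{pmm}. Scale so that $a_{k+1}=1$. Then $|a_i-1|\le|\lambda_i-1|$ and $\tau_\lambda\le\tau$. By (\ref{loss}),
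\[
\E L-\tau=\sum_{i\le k}q_i(a_i-1)+\sum_{j>k}(1-q_j)(1-a_j)\le\sum_iq_i\lambda_i-\tau_\lambda ,
\]
and Lemma~\ref{oracle} applies.

\emph{Lower bound.} Take $\Lambda=\diag(I_k,y)$ with $0<y<1$. The rank is $k+1\le l$, so $\im(U)=\im(X)$ and $L(V^s)=\tau$ almost surely. Write $G=g^T$. The bottom eigenvector of $YY^T$ is proportional to $(v,1)$, where
\[
v=-\sqrt y\,(T^2-sI)^{-1}Tg
\]
and $s$ is its eigenvalue, with $0\le s<\zeta^{-2}$. Thus
\[
\frac{\E L}{\tau}=1+(y^{-1/2}-1)\,\E\frac{\|v\|^2}{1+\|v\|^2}.
\]
In each of two cases we choose $y$ with $y^{-1/2}-1\ge C^{-1}\sqrt{k/p}$ and show that $\|v\|\ge C^{-1}$ with probability at least $C^{-1}$.

By (G2), the event $\|\Omega\Omega^T-lI\|\le C_1\sqrt{kl}$ has probability at least $3/4$ for some $C_1\ge1$. Put $C_0=4C_1^2$. If $l\ge C_0k$, take $y=1-\sqrt{k/l}$. On this event, $T^2\succeq(l/2)I$ and $s\ge y(l-C_1\sqrt{kl})$. So $\|T^2-sI\|\le(2C_1+1)\sqrt{kl}$, and $\|v\|^2\ge\|g\|^2/(Ck)$. This suffices because $\Pr\{\|g\|^2\ge k/4\}\ge1/2$.

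If $l<C_0k$, take $y=(p+1)/(4l)\le1/4$. Then $\|v\|^2\ge y\|T^{-1}g\|^2$, and (G3) finishes the proof.
\end{proof}

\subsection{Lazy SPCA with proportional oversampling}

Fix $d$, and let $k\to\infty$ with $k/l\to c\in(0,1)$. Put $\kappa=1/(1-\sqrt c)$. From now on $C$ may depend on $c$ and $d$.

\subsubsection{A concave potential}

Define
\[
\Psi(\lambda)=\sum_{i\le n}\log\lambda_i-\E\sum_{j\le k}\log s_j .
\]

\begin{Lemma}\label{potential}
As a function of $(\log\lambda_i)_i$, $\Psi$ is concave and has gradient $(q_i)_i$.
\end{Lemma}

\begin{proof}
The product $s_1\cdots s_k$ is the maximum of $\det(W^T\Omega^T\Lambda\Omega W/l)$ over $l\times k$ matrices $W$ with orthonormal columns. By the Cauchy--Binet formula, each determinant is a polynomial in $\lambda$ with nonnegative coefficients. Its logarithm is therefore convex in $(\log\lambda_i)_i$, and so is the maximum.

First-order perturbation theory gives $\partial\log(s_1\cdots s_k)/\partial\log\lambda_i=P_{ii}\in[0,1]$. This bound allows differentiation under the expectation.
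\end{proof}

Let $\varphi_t(y)=(y^{-\theta}+t)^{-1/\theta}$. This map is increasing in $y$, satisfies $\varphi_t(y)\le y$, and has $-\theta\,\partial_t\log\varphi_t(y)=\varphi_t(y)^\theta$. It acts entrywise on spectra and by push-forward on measures. Lemma~\ref{potential} gives
\begin{equation}\label{secant}
\sum_iq_i\,\frac{\log(1+ta_i)}t\ \le\ D_t(\lambda):=\frac\theta t\big[\Psi(\lambda)-\Psi(\varphi_t\lambda)\big].
\end{equation}

We first estimate $D_t$ for spectra in a fixed compact subset of $(0,\infty)$ such that $l^{-1}\sum_i\delta_{\lambda_i}$ converges weakly to a finite measure $\mu$. Put
\[
M(\omega)=1+\int\frac{y\dd\mu(y)}{\omega-y},\qquad z(\omega)=\omega M(\omega),\qquad J(\omega)=\int\frac{y^2\dd\mu(y)}{|\omega-y|^2}.
\]
Then $\Imag z=(1-J)\Imag\omega$ and $z'(\omega)=1-\int y^2(\omega-y)^{-2}\dd\mu$. We use three published results.
\begin{enumerate}
\item[(R1)] The empirical spectral distribution of $Y^TY/l$ converges in probability to a compactly supported law $\nu$. For $x\in\Cp$, $\int(x-s)^{-1}\dd\nu(s)=1/\omega(x)$, where $\omega(x)$ is the unique root in $\Cp$ of $z(\omega)=x$ \cite{s95}.
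\item[(R2)] The function $\omega(x)$ extends continuously to $x>0$. On $(0,\infty)$, the law $\nu$ has mass $\min(1,|\mu|)$ and density $\Imag\omega/(\pi|\omega|^2)$ \cite{sc}.
\item[(R3)] Suppose that $|\mu|<1$, $\omega>0$, $z(\omega)>0$, $z'(\omega)>0$, and a fixed neighborhood of $\omega$ contains no $\lambda_i$. Then $\#\{j:s_j>z(\omega)\}=\#\{i:\lambda_i>\omega\}$ with probability tending to one. This is exact separation \cite{bs}; see also \cite[Lemma~3.1 and Prop.~3.2]{by}.
\end{enumerate}

\subsubsection{Long tails}

Suppose $|\mu|>c$. Let $\Phi(\mu)$ be the integral of $\log s$ over the uppermost part of $\nu$ of mass $c$, and put $\Psi(\mu)=\int\log y\dd\mu-\Phi(\mu)$. We have $\lambda_k/(l\zeta^2)\le s_k\le s_1\le\lambda_1\|\Omega\|^2/l$, so the relevant logarithms are uniformly integrable. By (R1),
\begin{equation}\label{psilimit}
\Psi(\lambda)/l\to\Psi(\mu).
\end{equation}
This holds for every sequence of spectra approximating $\mu$. A diagonal argument then shows that $\Psi(\mu)$ is weakly continuous among measures of mass greater than $c$ on a fixed compact subset of $(0,\infty)$.

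Call $\mu$ \emph{regular} if $|\mu|>c$, its support is an interval $[y_-,y_+]$ with $0<y_-<y_+$, and it dominates a positive multiple of Lebesgue measure there. For regular $\mu$ we have $J=\infty$ on the support, so $\{\omega\in\R:J\le1\}$ consists of two half-lines. On these, $z'=1-J\ge0$, and $z$ maps them onto half-lines $(-\infty,x_-]$ and $[x_+,\infty)$.

If $x>0$ and $\omega(x)$ is real, Fatou's lemma gives $J(\omega(x))\le1$, so $x\notin(x_-,x_+)$. Conversely, if $x<x_-$ or $x>x_+$, local inversion of $z$ and uniqueness in (R1) show that $\omega(x)$ is real. Thus the density of $\nu$ is positive on a single interval. There is consequently a unique $x_0>0$ with $\nu(x_0,\infty)=c$, and $\omega_0=\omega(x_0)$ lies in $\Cp$.

We now use contour integrals in the variable $\omega$, as in \cite{mestre}. Write
\[
\cC[g]=\frac1{2\pi i}\int_{\bar\omega_0}^{\omega_0}g(\omega)\dd\omega ,
\]
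along a path that crosses the real axis once, to the right of $y_+$ and of all singularities of $g$. On $\Cp$ we have $\arg\omega\in(0,\pi)$ and $\arg M\in(-\pi,0)$, so the principal branch of $\log z$ is analytic off $(-\infty,y_+]$.

Apply Cauchy's formula to $1/\omega(x)$ on a circle with diameter $[x_0,x_1]$, where $x_1$ is large. The crossing at $x_0$ is harmless because the density is bounded there. Substituting $x=z(\omega)$ and integrating by parts, we find
\begin{equation}\label{contour}
c=\cC\Big[\frac{z'}\omega\Big]=\cC\Big[\frac{z-x_0}{\omega^2}\Big],\qquad
\Phi(\mu)=c\log x_0+\cC\Big[\frac{z\log(z/x_0)-z+x_0}{\omega^2}\Big].
\end{equation}

We will differentiate along the families $\varphi_t\mu$ and $\mu+w\delta_\lambda$, and a dot denotes the derivative in the parameter. Note that $z'(\omega_0)\ne0$, because $J(\omega_0)=1$ and $y^2/(\omega_0-y)^2$ has nonconstant argument. The density at $x_0$ is also nonzero. By the implicit function theorem, $\omega_0$ and $x_0$ are smooth in the parameter. The integrands that we differentiate vanish at both endpoints, so no boundary terms occur.

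The limiting counterpart of $q_i$, an integrated form of the eigenvector overlaps of \cite{lp}, is
\[
q_\mu(y)=1-y\,\cC\Big[\frac{\log(z/x_0)}{(\omega-y)^2}\Big],\qquad y>0 .
\]

\begin{Lemma}\label{qmu}
For regular $\mu$ we have $0\le q_\mu\le1$, and
\begin{gather*}
\int q_\mu\dd\mu=|\mu|-c,\qquad R:=\int yq_\mu\dd\mu=\int y\dd\mu-\cC[\log(z/x_0)],\\
-\theta\,\frac{\mathrm d}{\mathrm dt}\Psi(\varphi_t\mu)=\int y^\theta q_{\varphi_t\mu}\dd(\varphi_t\mu).
\end{gather*}
\end{Lemma}

\begin{proof}
Integration by parts and $\cC[z'/z]=0$ give
\[
1-q_\mu(y)=\cC\Big[\frac{\omega z'}{(\omega-y)z}\Big]=\frac1{2\pi i}\oint\frac{\mathrm dx}{x-yM(\omega(x))}.
\]
The last integrand maps $\Cp$ into the lower half-plane and is asymptotic to $1/x$. It is therefore the Cauchy transform of a probability measure. It is bounded near $x_0$ and $x_1$, so the integral equals the mass of $(x_0,x_1)$, which lies in $[0,1]$.

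Next, $\int(1-q_\mu)\dd\mu=\cC[-M'\log(z/x_0)]=\cC[z'/\omega]=c$. Similarly, $\int y(1-q_\mu)\dd\mu=\cC[(1-z')\log(z/x_0)]=\cC[\log(z/x_0)]$.

Finally, differentiate $\Phi$ in (\ref{contour}). The terms with $\dot x_0$ cancel by the formula for $c$, which leaves $\dot\Phi=\cC[\dot z\log(z/x_0)/\omega^2]$. Along $\varphi_t\mu$ we have $-\theta\dot z=\omega^2\int y^{1+\theta}(\omega-y)^{-2}\dd(\varphi_t\mu)$. The last identity follows.
\end{proof}

The next lemma is the main step in the proof of Proposition~\ref{limit}.

\begin{Lemma}\label{key}
Let $\mu$ be regular and let $\lambda\in[y_-,y_+]$. Along $\mu+w\delta_\lambda$,
\[
\dot q(y)\ge0\quad(y>0),\qquad(y-\lambda)^2\,\dot q(y)\le y\dot R\quad(y\ge\lambda).
\]
\end{Lemma}

\begin{proof}
Put $f=x_0/M$. Since $\dot z=\lambda\omega/(\omega-\lambda)$,
\[
\dot q(y)=-y\,\cC\Big[\frac h{(\omega-y)^2}\Big],\qquad\dot R=\lambda-\cC[h],\qquad
h(\omega):=\frac1{x_0}\Big(\frac{\lambda f(\omega)}{\omega-\lambda}-\dot x_0\Big).
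\]
For large $y$, move the path across $y$ to a fixed position. The residue is $h'(y)\sim-\lambda/y^2$, so $y\dot q(y)\to\dot R$ as $y\to\infty$. It therefore suffices to show that
\[
g(y):=x_0(y-\lambda)^2\dot q(y)/y
\]
is nonnegative on $(0,\infty)$ and nondecreasing on $[\lambda,\infty)$.

\emph{Step 1: a decomposition of $g$.} Write $\omega_0=u+iv$ and $e(\omega)=(\omega-u)^2+v^2$. For real $y$,
\[
\vartheta(y):=\cC\Big[\frac1{\omega-y}\Big]=\frac{\arg(\omega_0-y)}\pi,\qquad\vartheta'(y)=\frac v{\pi e(y)}.
\]
Let $\alpha,\beta,\gamma$ be the angles at $0,\lambda,\omega_0$ of the triangle with these vertices. Then $\cC[\lambda/(\omega(\omega-\lambda))]=\vartheta(\lambda)-\vartheta(0)=\gamma/\pi$. Differentiating the formula for $c$ in (\ref{contour}) gives $\dot x_0=\gamma e(0)/v$.

The function $f$ maps $\Cp$ into itself, is analytic at infinity, and is real analytic on $(y_+,\infty)$. Hence $f(\omega)=x_0+\int(s-\omega)^{-1}\dd\varsigma(s)$ for a positive measure $\varsigma$ with compact support in $(-\infty,y_+]$. It follows that
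\[
f(\omega)=\omega-\int\frac{e(\omega)}{\omega-s}\,\frac{\mathrm d\varsigma(s)}{e(s)}.
\]
Indeed, the difference of the two sides is affine in $\omega$, and it vanishes at $\omega_0$ and $\bar\omega_0$ because $f(\omega_0)=\omega_0$. Therefore $g=g_*+\lambda\int g_s\dd\varsigma(s)/e(s)$, where
\begin{align*}
g_s(y)&=(y-\lambda)^2\,\cC\Big[\frac{e(\omega)}{(\omega-s)(\omega-\lambda)(\omega-y)^2}\Big],\\
g_*(y)&=(y-\lambda)^2\Big(\frac{\gamma e(0)}{\pi e(y)}-\lambda\,\cC\Big[\frac\omega{(\omega-\lambda)(\omega-y)^2}\Big]\Big).
\end{align*}
We check both properties for each piece, using
\begin{equation}\label{deriv}
\partial_y\frac{(y-\lambda)^2}{(\omega-y)^2}=\frac{2(y-\lambda)(\omega-\lambda)}{(\omega-y)^3}.
\end{equation}

\emph{Step 2: the pieces $g_s$.} The function $S(y)=\cC[e(\omega)/(\omega-y)]$ differs from $e(y)\vartheta(y)$ by an affine function. So $S'''(y)=4v^3/(\pi e(y)^2)>0$, and every third-order divided difference of $S$ is positive. Both properties now follow from
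\[
g_s(y)=(y-\lambda)^2\,S[s,\lambda,y,y],\qquad g_s'(y)=2(y-\lambda)\,S[s,y,y,y].
\]

\emph{Step 3: the piece $g_*$.} We have $g_*(0)=g_*(\lambda)=0$, and
\[
\cC\Big[\frac\omega{(\omega-y)^3}\Big]=\vartheta'(y)+\frac y2\vartheta''(y)=\frac{v\,(e(0)-uy)}{\pi e(y)^2}.
\]
By (\ref{deriv}), $g_*'(y)=2(y-\lambda)\psi(y)/(\pi e(y)^2)$, with the affine function
\[
\psi(y)=\gamma e(0)\big(v^2+(y-u)(\lambda-u)\big)+\lambda v\big(uy-e(0)\big).
\]
Let $\delta$ be the circumdiameter of the triangle. The law of sines gives $\lambda=\delta\sin\gamma$, $u=\delta\cos\alpha\sin\beta$, $v=\delta\sin\alpha\sin\beta$ and $\lambda-u=\delta\sin\alpha\cos\beta$. Substituting,
\[
\psi(\lambda)=\delta^4\sin^2\!\alpha\,\sin^2\!\beta\,(\gamma-\sin\gamma\cos\gamma),\qquad
\psi'=\delta^3\sin\alpha\,\sin^2\!\beta\,(\gamma\cos\beta+\sin\gamma\cos\alpha).
\]
Clearly $\psi(\lambda)>0$. If $\cos\beta\ge0$, the last bracket is at least $\sin\gamma\,(\cos\alpha+\cos\beta)>0$. Otherwise $\alpha<\pi/2$, and the bracket equals $\cos\alpha\,(\sin\gamma-\gamma\cos\gamma)+\gamma\sin\alpha\sin\gamma>0$. Thus $\psi'>0$.

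It follows that $g_*$ increases from $0$ on $[\lambda,\infty)$. On $(0,\lambda)$ its derivative can change sign only once, from positive to negative. Since $g_*$ vanishes at both ends, it is nonnegative there too.
\end{proof}

\begin{Lemma}\label{long}
Let $0<\epsilon<1$ and $\mu=\mu_1+\mu_2$, where $\mu_1$ has mass $c$ on $[1,1/\epsilon]$ and $\mu_2\ne0$ is supported on $[\epsilon,1]$. Then, for $t>0$,
\[
\frac\theta t\big[\Psi(\mu)-\Psi(\varphi_t\mu)\big]\le\kappa^\theta\int y^\theta\dd\mu_2 .
\]
\end{Lemma}

\begin{proof}
First consider the setting of Lemma~\ref{key}. The derivative of the measure $q_\mu\,\mu$ is $\xi=q_\mu(\lambda)\delta_\lambda+\dot q\,\mu$. By Lemmas~\ref{qmu} and \ref{key}, $\xi$ is a probability measure with mean $\dot R$, and
\[
\dot R-\lambda\le\int_{y>\lambda}(y-\lambda)\dot q\dd\mu\le\sqrt{\dot R}\int_{y>\lambda}\sqrt{y\dot q}\dd\mu\le\dot R\sqrt{\mu(\lambda,\infty)}.
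\]
If $\mu(\lambda,\infty)<1$, Jensen's inequality yields
\begin{equation}\label{increment}
\frac{\mathrm d}{\mathrm dw}\int y^\theta q_\mu\dd\mu=\int y^\theta\dd\xi\le\Big(\frac\lambda{1-\sqrt{\mu(\lambda,\infty)}}\Big)^\theta .
\end{equation}

By weak continuity we may assume that $\mu_2$ consists of finitely many atoms. Let $\mu_0$ be uniform on $[\epsilon,1/\epsilon]$ with mass $\eta\in(0,1-c)$. The measure $\mu_0+\mu_1$ is regular, and by Lemma~\ref{qmu} its integral of $y^\theta q$ is at most $\eta\epsilon^{-\theta}$.

Add the atoms of $\mu_2$ continuously, in increasing order of location. The mass strictly above the current atom never exceeds $c+\eta$. So (\ref{increment}) gives, for $\mu'=\mu_0+\mu$,
\[
\int y^\theta q_{\mu'}\dd\mu'\le\eta\epsilon^{-\theta}+(1-\sqrt{c+\eta})^{-\theta}\int y^\theta\dd\mu_2 .
\]
The same argument and bound apply to every $\varphi_s\mu'$, because $\varphi_s$ preserves order and regularity and $\varphi_s(y)\le y$. Integrate over $s\in[0,t]$ using Lemma~\ref{qmu}, and let $\eta\to0$.
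\end{proof}

\subsubsection{Short tails}

If $n-k=o(l)$, the limit (\ref{psilimit}) is too coarse and we must locate individual eigenvalues. For a fixed number of spikes this was done in \cite{baik,by}. The first half of the next proof follows their use of exact separation.

\begin{Lemma}\label{short}
Suppose that $n-k=o(l)$ and $\lambda_k\ge y_0\ge\lambda_{k+1}$ for a fixed $y_0$. For $0<y\le y_0$ put $Z_\mu(y)=\sup_{0<\omega<y}z(\omega)$. Then
\begin{gather}
\Psi(\lambda)=\sum_{j>k}\log Z_\mu(\lambda_j)-\E\log\det(\Omega\Omega^T/l)+o(n-k),\label{shortpsi}\\
\frac\theta t\log\frac{Z_\mu(y)}{Z_{\varphi_t\mu}(\varphi_ty)}\le(\kappa y)^\theta .\label{shortflow}
\end{gather}
\end{Lemma}

\begin{proof}
Here $|\mu|=c$. On $[0,y_0)$ the function $z$ is concave, with $z(0)=0$ and $z'(0)=1-c$. So $Z_\mu$ is positive and Lipschitz.

Eventually $n<l$, and then $\prod_{j\le n}s_j=\det\Lambda\,\det(\Omega\Omega^T/l)$. By (G1) and (G2), applied with $n$ rows, $\max_{j\le n}|\log s_j|$ is uniformly integrable. For (\ref{shortpsi}) it is thus enough to show that $\max_{j>k}|s_j-Z_\mu(\lambda_j)|\to0$ in probability. Multiplying the tail by $1-\delta$ changes each $s_j$ by a factor in $[1-\delta,1]$, so we may assume that the tail stays away from $y_0$.

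Fix $\omega\in(0,y_0)$ with $z'(\omega)>0$, and a small $\delta>0$. Round all entries in $(\omega-\delta,\omega+\delta)$ down to $\omega-\delta$, or all of them up to $\omega+\delta$. Neither operation changes $\mu$. Each $s_j$ is monotone in $\lambda$, so (R3) shows that, with probability tending to one, for all $j$,
\[
\lambda_j\ge\omega+\delta\ \Rightarrow\ s_j>z(\omega),\qquad
\lambda_j\le\omega-\delta\ \Rightarrow\ s_j\le z(\omega).
\]
A fine finite grid of values $\omega$ gives all the required bounds except one. If $z'$ has a zero $\omega_*<y_0$, we still need the upper bound for $\lambda_j$ near or above $\omega_*$. In that case $\omega(x)$ has unbounded derivative as $x\uparrow z(\omega_*)$, so $z(\omega_*)>0$ belongs to the support of $\nu$. By (R1), a positive fraction of $s_1,\dots,s_n$ lies below $z(\omega_*)+\delta$. Since $n-k=o(l)$, these include all $s_j$ with $j>k$. This proves (\ref{shortpsi}).

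By continuity it suffices to prove (\ref{shortflow}) for $y<y_0$. The quantity $Z_{\varphi_s\mu}(\varphi_sy)$ is the maximum over $w\in(0,y]$ of $z(\varphi_sw)$, where $z,M,J$ now belong to $\varphi_s\mu$. At the maximizer $\omega=\varphi_sw\le y$ we have $z'(\omega)=1-J(\omega)\ge0$. By the envelope theorem, $-\theta\,\partial_s\log Z_{\varphi_s\mu}(\varphi_sy)=\int x^\theta\dd\xi(x)$, where
\[
\xi(\mathrm dx)=\frac{\omega z'(\omega)}{z(\omega)}\,\delta_\omega(\mathrm dx)+\frac{\omega^2x}{z(\omega)(x-\omega)^2}\,(\varphi_s\mu)(\mathrm dx).
\]
This positive measure has mass $(\omega z'-\omega^2M')/z=1$ and mean $\omega^2(z'+J)/z=\omega/M$. By Cauchy--Schwarz, $M(\omega)\ge1-\sqrt{cJ(\omega)}\ge1/\kappa$. Jensen's inequality gives $\int x^\theta\dd\xi\le(\kappa y)^\theta$. Integrate over $s\in[0,t]$.
\end{proof}

\subsubsection{Theoretical results}

\begin{Proposition}\label{limit}
\emph{(Limiting constant)} Let $k\to\infty$ and $k/l\to c\in(0,1)$. For every fixed $d\ge1$,
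\[
\rho_d(k,l)\to(1-\sqrt c)^{-1/(2d)},\qquad\rho^s(k,l)\to(1-\sqrt c)^{-1/2}.
\]
\end{Proposition}

\begin{proof}
\emph{Upper bound.} Take any sequence of spectra, now with no restriction on their range or length. Scale so that $\lambda_{k+1}=1$. Then $\tau_\lambda\le\tau$, and Lemma~\ref{oracle} gives
\begin{equation}\label{crude}
\sum_iq_i\lambda_i\le C\tau .
\end{equation}
By passing to subsequences, we may assume that $\tau/k\to\infty$ or $\tau=O(k)$. In the first case H\"older's inequality gives $\sum_{i\le k}q_ia_i\le k^{1-\theta}(C\tau)^\theta=o(\tau)$, so $\E L/\tau\to1$.

Now let $\tau=O(k)$, and fix $t,\epsilon\in(0,1)$. We have $a_i^2\le\lambda_i$ in the head and $a_j^2\le a_j$ in the tail. So (\ref{secant}), (\ref{crude}) and $\log(1+x)\ge x-x^2/2$ give
\begin{equation}\label{step1}
\E L\le D_t(\lambda)+Ct\tau .
\end{equation}

Let $\bar\lambda=\min(\lambda,1/\epsilon)$. Let $\lambda'$ be $\bar\lambda$ with the entries below $\epsilon$ deleted, and denote its length by $n'$ and its optimal error by $\tau'$. Then $n'-k\le\epsilon^{-\theta}\tau=O(l)$. Pass to a subsequence along which the head and tail measures of $\lambda'$ converge. If the limiting tail measure is nonzero, use (\ref{psilimit}) and Lemma~\ref{long}. Otherwise use Lemma~\ref{short} for $\lambda'$ and $\varphi_t\lambda'$. In both cases
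\begin{equation}\label{step2}
D_t(\lambda')\le\kappa^\theta\tau'+o(\tau).
\end{equation}

To compare $\lambda$ with $\lambda'$, put $\Delta(\lambda)=\E\sum_{j\le k}\log(s_j/\lambda_j)$. Then
\[
D_t(\lambda)=\frac\theta t\big[\Delta(\varphi_t\lambda)-\Delta(\lambda)\big]+\sum_{j>k}\frac{\log(1+ta_j)}t .
\]
By Lemma~\ref{potential}, $\Delta$ is nonincreasing in the head entries and nondecreasing in the tail entries. By that lemma and (\ref{crude}), applied to the spectrum $\min(\lambda,y)$, the derivative of $\Delta(\min(\lambda,y))$ is at least $-C\tau/y^2$ for $y>1$. Hence
\[
\Delta(\lambda')\le\Delta(\bar\lambda)\le\Delta(\lambda)+C\epsilon\tau .
\]

Next, let $s_j$ and $s_j'$ belong to $\varphi_t\bar\lambda$ and $\varphi_t\lambda'$. Then $s_j\ge s_j'$, so $\sum_{j\le k}\log(s_j/s_j')\le\sum_j(s_j-s_j')/s_k'$. The numerator is the total squared norm of the deleted rows divided by $l$. Its mean is at most $\sum_{\lambda_j<\epsilon}\lambda_j\le\sqrt\epsilon\,\tau$. Also $1/s_k'\le l\zeta^2/\varphi_1(1)$, and this bound is independent of the deleted rows. By (G1),
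\[
\Delta(\varphi_t\lambda)\le\Delta(\varphi_t\bar\lambda)\le\Delta(\varphi_t\lambda')+C\sqrt\epsilon\,\tau .
\]
Consequently $D_t(\lambda)\le D_t(\lambda')+(\tau-\tau')+C\sqrt\epsilon\,\tau/t$. With (\ref{step1}) and (\ref{step2}), this gives
\[
\limsup\E L/\tau\le\kappa^\theta+Ct+C\sqrt\epsilon/t .
\]
Let $\epsilon\to0$ and then $t\to0$. The sequence of spectra was arbitrary, so $\limsup\rho_d\le\kappa^\theta$.

\emph{Lower bound.} Fix $1-\sqrt c<y'<y<1$. Consider the spectra $\lambda=(1,\dots,1,y)$ and $\lambda'=(1,\dots,1,y')$ of length $k+1$. Here $\mu=c\delta_1$ and $z'(\omega)=1-c/(1-\omega)^2$, which vanishes at $1-\sqrt c$. Thus $Z_\mu(y)=Z_\mu(y')$. By Lemma~\ref{potential} and (\ref{shortpsi}),
\[
q_{k+1}\log(y/y')\le\Psi(\lambda)-\Psi(\lambda')\to0 ,
\]
where $q_{k+1}$ belongs to $\lambda$. Hence $\E L\to1$, while $\tau=y^\theta$. Letting $y\downarrow1-\sqrt c$ gives $\liminf\rho_d\ge\kappa^\theta$. These datasets have rank $k+1\le l$, so SPCA is exact on them, and the statement about $\rho^s$ follows as well.
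\end{proof}

\section{ALGORITHMS}

The results concern the following procedure in exact arithmetic. For $d=1$ it is the streaming algorithm of \cite{lazy}. It costs $O(d\operatorname{nnz}(X)\,l+nl^2)$ operations.

\medskip
\noindent\textbf{Algorithm 1:} \emph{Lazy SPCA with $d$ passes}
\begin{enumerate}
\item Draw a standard Gaussian matrix $Y\in\R^{n\times l}$.
\item Repeat $d$ times: replace $Y$ by $\sum_sX_s^T(X_sY)$, where the $X_s$ are the horizontal slices of $X$.
\item Return the $k$ dominant left singular vectors of $Y$.
\end{enumerate}
\medskip

Table~\ref{budget} lists parameters that give worst-case ratio $1+\varepsilon$. The last row is the exact threshold as $k\to\infty$. For small $\varepsilon$ it is about $k/(2d\varepsilon)^2$. With one pass and $\varepsilon=0.1$, Lazy SPCA needs $l\approx33k$, while $l=11k+1$ suffices for SPCA.

\begin{table}[h]
\centering
\caption{Parameters for worst-case ratio $1+\varepsilon$}\label{budget}
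\begin{tabular}{llll}
\toprule
Method & Sketch size $l$ & Passes & Reference\\
\midrule
SPCA & $k+1+\lceil k/\varepsilon\rceil$ & $1$ & (\ref{spca})\\
Lazy SPCA & $k$ & $\lceil\log b_k/\log(1+\varepsilon)\rceil$ & Corollary~\ref{passes}\\
Lazy SPCA & $k+\lceil Ck/\varepsilon^2\rceil$ & $1$ & Proposition~\ref{order}\\
Lazy SPCA & $(1+o(1))\,k\,(1-(1+\varepsilon)^{-2d})^{-2}$ & $d$ & Proposition~\ref{limit}\\
\bottomrule
\end{tabular}
\end{table}

The gap between the two one-pass methods is caused by the truncation rule. Since $U^TU=F\Omega$, the SPCA factor can be recovered as $(F\Omega)^{-1/2}F$, up to an orthogonal matrix, whenever $U$ has full rank. This is the known Nystr\"om correction \cite{tyuc}, and it costs $O(nl^2)$ operations. Propositions~\ref{order} and \ref{limit} quantify what is lost by omitting it.

\section{Conclusion}

Without oversampling, Lazy SPCA has worst-case ratio exactly $b_k$ and is minimax among methods that use $k$ non-adaptive Gram products. With $d$ passes the ratio is at most $b_k^{1/d}$. With oversampling, the equivalence with SPCA proved in \cite{lazy} is replaced by a sharp factor $1+\Theta(\sqrt{k/(l-k)})$, and we have found its limit under proportional oversampling. We have not determined the exact constant for a fixed $p\ge1$, and our upper bounds are proved only for Gaussian sketches.

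\end{document}
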